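# Supervised Contrastive Learning with Mini-Batches: Which Samplers Keep the Landscape Benign?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the unconstrained features model (UFM), the full-batch supervised contrastive (SC) loss has no spurious local minima when the dimension $d$ exceeds the number of classes $k$ and the temperature $\tau$ is not too small. We ask whether this survives mini-batching with class-balanced batches, which keep the simplex equiangular tight frame (ETF) globally optimal. The answer depends on how the batches overlap. If every sample belongs to a group that covers $k-1$ classes and appears in all of its batches, the landscape is benign above a dimension independent of the size of the training set. If $k-1$ is replaced by $k-2$, no dimension suffices: for every $d>k$ and every $\tau$, some schedule of two epochs has a spurious valley, although the ETF is its unique optimum. We also show that a sampler with spectral gap $\gamma$ is benign for $d>k+C(\tau)/\gamma$, and that the order $1/\gamma$ is optimal. This covers random reshuffling and batch-binding. Finally, a simple stratified sampler has a strict local minimum that carries no label information, in dimensions up to about $(1+1/\tau)k$.

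## I. Introduction

The supervised contrastive (SC) loss [1] trains an encoder by comparing samples with each other. Much of what is known about its solutions comes from the study of Neural-collapse (NC) [2] in the unconstrained features model (UFM) [3], [4], where the embeddings are free variables. For balanced data, the optimal embeddings collapse class by class onto a simplex equiangular tight frame (ETF) [5]. Behnia and Thrampoulidis [6] proved that the landscape is also benign. With $n$ norm-bounded embeddings, $k$ classes and largest class size $n_{\max}$, every local minimum is global if $d>k$ and $\tau>2/\log\frac{n-1}{n_{\max}-1}$.

That theorem concerns the full batch, a simplification that [6] states explicitly. For cross-entropy the distinction is harmless, since averaging over batches only reweights the samples. For the SC loss, two samples interact only if they share a batch, so each sampler defines a different objective.

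The proof in [6] depends on this point. It shows that local minima collapse by exchanging two samples of one class, and it then uses the resulting low rank. With mini-batches, two such samples generally meet different samples, and the exchange is no longer a symmetry. We therefore ask: *can a sampler leave the global minimizer unchanged and still create spurious local minima, and which samplers avoid them?*

### A. Related Works

**Neural-collapse.** Benign landscapes for cross-entropy are established in [7], [8]. The SC analogue was conjectured in [8] and proved, in the form above, in [6]. Recent works describe global minimizers of contrastive losses at all temperatures and under imbalance [9], [10].

**Mini-batch contrastive losses.** The closest work on batching is by Kini et al. [11]. For nonnegative features, they use a batch interaction graph to decide when the SC minimizer is unique. They also propose *batch-binding*, which adds the same $k$ samples to every batch. Global minimizers of self-supervised mini-batch losses are studied in [12], [13]. On the local side, [14] finds local minima of a self-supervised loss that ignore the clusters in the data, and [15] proves hardness of finding local optima of triplet objectives. To our knowledge, the local minima of the mini-batch SC loss have not been analyzed.

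**Synchronization.** An optimal batch is a rigid frame, and overlapping batches must align their frames. For quadratic synchronization of $r$-frames in $\mathbb R^d$, McRae and Boumal [16] prove a benign landscape on every connected graph when $d\ge r+2$. With $r=k-1$ this reads $d>k$, which might suggest that the threshold of [6] holds for every sampler. However, our frames can deform, and they may be joined along only some of their vertices. We borrow the method of testing the Hessian in a random direction from [16]–[18].

### B. Contributions

We first determine how many classes must accompany each sample to guarantee a benign landscape in a dimension independent of $n$. The answer is exactly $k-1$ (Theorem 1). We then show that good mixing can replace this condition, at the price of $O(1/\gamma)$ extra dimensions (Theorem 2), and that this order is optimal (Proposition 1). Finally, we locate the dimension at which a label-blind local minimum disappears (Theorem 3). The results hold at every temperature, both on the ball and on the sphere.

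**Notations.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and Frobenius for matrices, unless marked otherwise, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The $i$-th row of $P$ is $P_i$. KL is the Kullback–Leibler divergence.

## II. Problem Setup

There are $n$ samples with labels $y_i\in[k]$, $k\ge2$, and embeddings $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$. Let $G=H^\top H$ and $\beta=1/\tau$. A *batch* is a set $B\subseteq[n]$ with exactly $m\ge2$ samples from each class. We write $b=km$ for its size and $B_c$ for its part in class $c$. Its SC loss is

$$
\mathcal L_B(H)=\frac1b\sum_{i\in B}\Big[\log\sum_{j\in B\setminus i}e^{\beta G_{ij}}-\frac{\beta}{m-1}\sum_{j\in B_{y_i}\setminus i}G_{ij}\Big].
$$

### A. UFM with Mini-Batches

A *sampler* is a probability distribution $\pi$ on batches whose support covers $[n]$. The training set itself may be imbalanced. We study

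$$
\min_H\ \mathcal L_\pi(H):=\mathbb E_{B\sim\pi}\,\mathcal L_B(H)\quad\text{subj. to}\quad\|h_i\|\le1,\ \ i\in[n].\tag{1}
$$

For a single batch, this is the program of [6] after rescaling. All our statements and proofs also apply under the constraints $\|h_i\|=1$.

An *epoch* is a partition of $[n]$ into batches. A *schedule* is a finite list of epochs, viewed as the uniform distribution on its batches.

The landscape is *benign* if every local minimum is global. A *spurious valley* is a connected component of a sublevel set that contains no global minimizer. No continuous path of non-increasing loss leads from a spurious valley to the optimum.

### B. Two Measures of Overlap

**Definition 1 (Overlap number).** The *core* of sample $i$ is the intersection of all batches in the support of $\pi$ that contain $i$. The overlap number $\kappa(\pi)\in[k]$ is the smallest number of classes represented in a core.

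For example, group the data once into *rows*, each with one sample per class, and let every batch be a union of rows. Then $\kappa=k$, however the rows are combined.

**Definition 2 (Spectral gap).** Let $\pi_c$ be the law of a uniform element of $B_c$, where $B\sim\pi$. The gap $\gamma(\pi)$ is the largest $\gamma\in[0,1]$ such that, for every class $c$ and every real function $f$ on that class,

$$
\mathbb E_{B\sim\pi}\operatorname{Var}_{i\in B_c}f(i)\ \ge\ \gamma\operatorname{Var}_{i\sim\pi_c}f(i).
$$

The gap is positive exactly when each class is connected through shared batches.

## III. Results

We first record that the samplers we consider all have the ETF as a global solution. We then turn to their local solutions.

### A. Mini-Batching Preserves the Global Solution

Let $G^*_{ij}=1$ if $y_i=y_j$, and $G^*_{ij}=-1/(k-1)$ otherwise. Let $\mathcal L^*$ be the loss of a batch at $G^*$. The following fact is due to [5] on the sphere. Appendix A includes a proof.

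**Lemma 1.** *For feasible $H$, we have $\mathcal L_B(H)\ge\mathcal L^*$, with equality if and only if $G=G^*$ on $B\times B$.*

Thus, for $d\ge k-1$, the ETF solves (1) for every sampler. If $\gamma(\pi)>0$, it is the only solution up to rotation. Here and below, rotations include all orthogonal maps.

### B. Landscape: A Dichotomy

**Theorem 1 (Overlap dichotomy).** *Let $\tau>0$.*

*(i) If $\kappa(\pi)\ge k-1$, then (1) is benign whenever*

$$
d\ \ge\ 50\,k^2m\,(\tau+1/\tau)\,e^{2/\tau}.
$$

*(ii) Let $k\ge3$ and $m\ge3$. For every $d>k$, there are a balanced training set and a two-epoch schedule, with $\kappa=k-2$ and $\gamma>0$, for which (1) has a spurious valley and a non-global local minimum.*

The bound in (i) does not involve $n$, the number of batches, their probabilities or the gap. Since $\kappa\ge1$ always, it covers every sampler when $k=2$.

Part (ii) shows that no such bound covers all samplers once $k\ge3$. A single epoch has $\kappa=k$, so two epochs are the fewest for which this can happen.

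### C. Proof Sketch

**Second-order test.** Fix a batch $B$. Define matrices on $B\times B$, with zero diagonal, by

$$
P_{ij}=\frac{e^{\beta G_{ij}}}{\sum_{l\in B\setminus i}e^{\beta G_{il}}},\qquad Q_{ij}=\frac{\mathbf 1\{y_i=y_j\}}{m-1},\qquad W=\frac\beta b(P-Q).
$$

Here $W$ is the gradient of $\mathcal L_B$ with respect to $G$.

Take vectors $\delta_i$ such that $\delta_i\perp h_i$ whenever $\|h_i\|=1$. The curve

$$
h_i(t)=\frac{h_i+t\delta_i}{\sqrt{1+t^2\|\delta_i\|^2}}
$$

is feasible for small $|t|$. Its Gram matrix is $G+t\dot G+t^2C+O(t^3)$, where

$$
\dot G_{ij}=\delta_i^\top h_j+h_i^\top\delta_j,\qquad C_{ij}=\delta_i^\top\delta_j-\tfrac12G_{ij}\big(\|\delta_i\|^2+\|\delta_j\|^2\big).
$$

The coefficient of $t^2$ in $\mathcal L_B$ is therefore

$$
\Phi_B(\delta)=\langle W,C\rangle+\frac{\beta^2}{2b}\sum_{i\in B}\operatorname{Var}_{j\sim P_i}\dot G_{ij}.\tag{2}
$$

At a local minimum, $\Phi_\pi(\delta):=\mathbb E_B\Phi_B(\delta)\ge0$ for all such $\delta$.

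**Available descent.** Let $P^*,W^*$ be the matrices above at $G^*$. Each row of $P^*$ gives the negatives total mass

$$
\nu=\Big(1+\frac{m-1}{m(k-1)}e^{\beta k/(k-1)}\Big)^{-1}\ge\tfrac12e^{-2\beta}.\tag{3}
$$

Let $\mu_c$ be the mean embedding of $B_c$ and $\bar\mu$ that of $B$. Put $s=\frac1k\sum_c\|\mu_c\|^2$ and

$$
U_B=1-s+\|\bar\mu\|^2,\qquad K_B=\frac1b\sum_{i\in B}\big[\mathrm{KL}(P_i\|P_i^*)+\mathrm{KL}(P_i^*\|P_i)\big].
$$

The norm constraints give

$$
\frac1b\sum_{i\in B}\|h_i-\mu_{y_i}\|^2\le1-s\le U_B.\tag{4}
$$

**Lemma 2.** *For feasible $H$, we have $\langle W,G-G^*\rangle\ge K_B+\beta\nu U_B$. The right side vanishes only if $G=G^*$ on $B\times B$.*

**The two parts of Theorem 1.** For (i), we move each sample along a Gaussian vector attached to its class, after projecting out directions spanned by its core. Each remaining dimension contributes $-\langle W,G-G^*\rangle$ to the mean of (2). Any $k-1$ vertices of an ETF span all of it, so the projections within a batch nearly agree when that batch is nearly optimal. The error is then at most a multiple of $K_B+U_B$ that does not depend on $d$.

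For (ii), fixing $k-3$ vertices of an ETF leaves an equilateral triangle free to turn. Batches that share $k-2$ classes act as triangles joined at a vertex. We join such triangles into a framework that is rigid in a non-collapsed position, and encode it in two epochs. Long chains of batches make the ETF the unique optimum while exerting too little force to break the framework. Appendices B and C give the full proofs.

### D. Samplers That Mix Well

Reshuffled schedules typically have $\kappa=1$, so Theorem 1(i) does not apply to them when $k\ge3$. The next result does.

**Theorem 2 (Spectral gap).** *If $\gamma=\gamma(\pi)>0$, then (1) is benign whenever*

$$
d\ >\ k+(1+\beta)\max\Big\{4\beta,\ \frac{13}{\nu\gamma}\Big\}.\tag{5}
$$

By (3), it suffices that $d>k+C(\tau)/\gamma$, with $C(\tau)$ independent of $n$, $k$ and $m$. If the temperature condition of [6] holds for a single batch, then $\nu>1/3$.

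The proofs of Theorems 1(i) and 2 find $\delta$ with $\Phi_\pi(\delta)<0$ at *every* non-optimal feasible point. In particular, every non-optimal stationary point has a direction of strictly negative curvature.

**Corollary 1.** *Theorem 2 applies with the following gaps. In (b) and (c), the training set is balanced.*

*(a) Batch-binding. If one fixed sample of each class lies in every batch, then $\gamma\ge1/m$.*

*(b) Random reshuffling. For $M$ independent uniform epochs, $\gamma\ge1/4$ with probability at least $1-ne^{-M/16}$.*

*(c) Two random epochs. Fix $k$ and $m\ge3$. Draw two epochs uniformly among those in which no two samples of one class meet twice. Then $\gamma\ge\frac12-\frac{\sqrt{m-1}}m-o(1)$ with probability tending to one as $n\to\infty$.*

Batch-binding was designed in [11] to make the global solution unique. Part (a) shows that, in our setting, it also removes spurious minima with $O_\tau(m)$ extra dimensions.

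### E. Label-Blind Local Solutions

The schedule in Theorem 1(ii) is adversarial. In moderate dimension, a much simpler sampler already fails.

Suppose the data come from $N=d+1$ *sources*, such as cameras or speakers, with $m$ samples for each pair of source and class. The sampler $\pi_0$ assigns distinct sources to the $k$ classes uniformly at random and takes the corresponding samples. Let $v_1,\dots,v_N$ be a unit-norm simplex ETF in $\mathbb R^d$. Let $H^\circ$ send every sample from source $a$ to $v_a$. Under $H^\circ$, the embedding of a random sample is independent of its label.

**Theorem 3 (Label-blind minimum).** *Let $d\ge k\ge5$ and $\pi=\pi_0$. The ETF is the unique global solution of (1) up to rotation. Moreover:*

*(i) If $d\le k-1+(k-4)/\tau$, then $H^\circ$ is a local minimum, strict up to rotation.*

*(ii) If $d>k+1+(k-1)/\tau$, then $H^\circ$ is not a local minimum.*

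For fixed $\tau$, the transition is at $d=(1+1/\tau)k+O(1)$. With $k=100$ and $\tau=0.1$, part (i) covers $100\le d\le1059$. With $k=100$ and $\tau=1/2$, it covers $100\le d\le291$. At the latter temperature, [6] shows that the full-batch loss on the same data is benign for $d>100$.

Perturbing $\pi_0$ shows that the dependence on the gap in Theorem 2 cannot be improved uniformly in $k$.

**Proposition 1.** *For every $\tau>0$ and $m\ge2$, there are $c>0$ and a sequence of samplers with $k\to\infty$ and $0<\gamma\to0$, each having a non-global local minimum in some dimension $d\ge k+c/\gamma$.*

## IV. Discussion

Samplers with the same unique optimum can have very different landscapes. Either keeping $k-1$ classes together or mixing each class well gives a benign landscape in a dimension independent of $n$. For arbitrary samplers, no such dimension exists once $k\ge3$.

Our analysis has several limits. Every batch contains all classes equally often. The constants are not optimized: for the full batch, (5) does not recover the threshold $d>k$ of [6], and we do not know the optimal dimension in Theorem 1(i). Our spurious minima have the wrong geometry but small excess loss, at most $\beta/(k-1)$ in the case of $H^\circ$. Whether stochastic gradient methods reach them from a random initialization remains open.

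## Appendix A: Proof of Lemmas 1 and 2

Let $D=G-G^*$ on $B\times B$. The entries of $P^*-Q$ are $-\nu/(m-1)$ on positive pairs and $\nu/(m(k-1))$ on negative pairs. The average of $G$ over positive pairs is at most $s$. Its average over negative pairs is $(k\|\bar\mu\|^2-s)/(k-1)$. Hence

$$
\langle W^*,D\rangle\ge\beta\nu\Big(1-s+\frac{1-s+k\|\bar\mu\|^2}{k-1}\Big)\ge\beta\nu U_B.
$$

For $j\ne i$, the quantity $\log(P_{ij}/P^*_{ij})-\beta D_{ij}$ does not depend on $j$. This gives

$$
\langle W-W^*,D\rangle=K_B,\qquad \mathcal L_B-\mathcal L^*=\langle W^*,D\rangle+\frac1b\sum_{i\in B}\mathrm{KL}(P_i^*\|P_i).
$$

The inequalities in both lemmas follow.

In either equality case, $U_B=0$ and $P=P^*$. The first condition forces every $\mu_c$ to have unit norm, so $D$ vanishes on the diagonal and on positive pairs. The second makes $D_{ij}$ constant in $j\ne i$. Thus $D=0$. ∎

## Appendix B: Proof of Theorem 1(i)

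Fix a feasible $H$. For each $i$, choose a set $S_i\ni i$ of $k-1$ samples from its core with distinct labels. Let $\Pi_i$ be an orthogonal projector of rank $k-1$ whose range contains $\{h_l:l\in S_i\}$.

Let $g_1,\dots,g_k$ be centered, jointly Gaussian vectors with $\mathbb E\,g_{y_i}g_{y_j}^\top=G^*_{ij}I_d$. Set $\delta_i=(I-\Pi_i)g_{y_i}$, which is orthogonal to $h_i$. With $r_{ij}=\|(I-\Pi_i)h_j\|$, we have

$$
\mathbb E\,C_{ij}=-(d-k+1)D_{ij}-\tfrac12G^*_{ij}\|\Pi_i-\Pi_j\|^2,\qquad \mathbb E\,\dot G_{ij}^2\le(r_{ij}+r_{ji})^2.\tag{6}
$$

Fix a batch $B$ in the support and $i,j\in B$. Note that $S_i\subseteq B$. We drop the subscript from $K_B$ and $U_B$.

**Step 1: Residuals.** Let $e_l=h_l-\mu_{y_l}$. If some $l\in S_i$ has label $y_j$, then (4) gives $r_{ij}^2\le\|e_j-e_l\|^2\le2bU$. Otherwise $S_i\cup\{j\}$ contains each class once, and

$$
r_{ij}^2\le\Big\|k\bar\mu+\sum_{l\in S_i\cup\{j\}}e_l\Big\|^2\le2k^2\|\bar\mu\|^2+2kb(1-s)\le2kbU.
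$$

The second case occurs for a fraction $1/k$ of the indices $j$. Therefore

$$
\mathbb E\,\dot G_{ij}^2\le8kbU,\qquad\frac1b\sum_{j\in B}r_{ij}^2\le4bU.\tag{7}
$$

**Step 2: The Gram matrix.** Let $V_i$ be the variance of $(D_{ij})_{j\in B\setminus i}$ under the uniform law. Along $G^*+tD$, $t\in[0,1]$, every softmax weight is at least $e^{-2\beta}/(b-1)$. Integrating the Hessian along this segment gives

$$
K=\langle W-W^*,D\rangle\ge\beta^2e^{-2\beta}\,\frac1b\sum_iV_i.
$$

Put $z_i=1-\|h_i\|^2\in[0,1]$, whose average over $B$ is at most $1-s$. The rows of $G^*$ sum to zero on $B$, so

$$
\sum_{j\in B}D_{ij}^2=(b-1)V_i+\frac{(b\,h_i^\top\bar\mu+z_i)^2}{b-1}+z_i^2.
$$

Summing over $i$ and using $b\ge4$, we obtain

$$
\|D\|^2/b^2\le\tau^2e^{2\beta}K+3U.\tag{8}
$$

**Step 3: The projectors.** Let $\Sigma=\frac{k-1}b\sum_{j\in B}h_jh_j^\top$. It has the same nonzero eigenvalues as $\frac{k-1}bG$ restricted to $B\times B$. The restriction of $\frac{k-1}bG^*$ is an orthogonal projector of rank $k-1$. Hence

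$$
\Big(\frac{k-1}b\Big)^2\|D\|^2\ge\|\Sigma\|^2-2\operatorname{tr}\Sigma+k-1.
$$

Together with (7), this gives

$$
\|\Pi_i-\Sigma\|^2=\|\Sigma\|^2-2\operatorname{tr}\Sigma+k-1+2\operatorname{tr}\big((I-\Pi_i)\Sigma\big)\le\frac{k^2\|D\|^2}{b^2}+8kbU.
$$

Thus $\|\Pi_i-\Pi_j\|^2$ is at most four times the right side.

**Step 4: Conclusion.** Insert these bounds and (6)–(8) in (2). Using $\sum_{ij}|W_{ij}|\le2\beta$, $k\le b/2$ and Lemma 2, we get

$$
\mathbb E\,\Phi_B(\delta)\le-(d-k+1)(K+\beta\nu U)+4k^2\tau e^{2\beta}K+\beta kb(38+4\beta)U.
$$

By (3) and $\tau+\beta\ge2$, the assumption on $d$ makes $d-k+1$ larger than both $4k^2\tau e^{2\beta}$ and $kb(38+4\beta)/\nu$. So $\mathbb E\,\Phi_B\le0$, with strict inequality unless $G=G^*$ on $B\times B$. If $H$ is not optimal, some $\delta$ has $\Phi_\pi(\delta)<0$, and $H$ is not a local minimum. ∎

## Appendix C: Proof of Theorem 1(ii)

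Let $N=d-k+4\ge5$. A *vertex* is a symbol $(c;i,j)$ with color $c\in[3]$ and distinct $i,j\in[N]$. Each ordered triple of distinct $i,j,l\in[N]$ defines a *triangle* with vertices

$$
(1;i,j),\quad(2;j,l),\quad(3;l,i).
$$

Each vertex lies in $N-2$ triangles. Triples that differ in one position share a vertex, so the triangles are connected through shared vertices.

A *realization* consists of unit vectors $x^c_{ij}$ and $z_4,\dots,z_k$ in $\mathbb R^d$ such that $(x^1_{ij},x^2_{jl},x^3_{li},z_4,\dots,z_k)$ is a simplex ETF for every triangle. There are no $z$'s when $k=3$.

**Lemma 3.** *There is a realization with $x^1_{12}\ne x^1_{21}$ whose orbit under $O(d)$ is isolated among all realizations.*

*Proof.* The vectors $z_4,\dots,z_k$ are linearly independent, so their orthogonal complement $F$ has dimension $N-1$. Three vectors complete them to an ETF exactly when they equal $-\frac13(z_4+\dots+z_k)+w^c$, $c\in[3]$, where

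$$
w^c\in F,\qquad w^1+w^2+w^3=0,\qquad\|w^c\|=\rho:=\sqrt{\tfrac{2k}{3(k-1)}}.
$$

For fixed $z$'s, a realization is thus a family $w^c_{ij}\in F$ of norm $\rho$ with

$$
w^1_{ij}+w^2_{jl}+w^3_{li}=0\qquad(i,j,l\text{ distinct}).\tag{9}
$$

Take a regular simplex $o_1,\dots,o_N$ in $F$ with edge length $\rho$, and set $w^c_{ij}=o_i-o_j$. This is the claimed realization.

Consider any nearby realization. After a small rotation, it has the same $z$'s. We first show that it has the form

$$
w^1_{ij}=p_i-q_j,\qquad w^2_{jl}=q_j-r_l,\qquad w^3_{li}=r_l-p_i.\tag{10}
$$

This reflects the simple connectivity of the $3\times N$ chessboard complex [19], and we verify it directly. For $i\ne i'$ and distinct $j,l\notin\{i,i'\}$, (9) gives

$$
w^1_{ij}-w^1_{i'j}=w^3_{li'}-w^3_{li}.
$$

At least three indices are available for $j$ and $l$, so both sides equal a vector $t_{ii'}$ independent of them. Choosing $j\notin\{i,i',i''\}$ shows that $t_{ii'}+t_{i'i''}=t_{ii''}$. Hence $t_{ii'}=p_i-p_{i'}$, where we normalize $p_1=o_1$. Then $q_j:=p_i-w^1_{ij}$ and $r_l:=p_i+w^3_{li}$ do not depend on $i$, and (9) yields (10).

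This construction is continuous, so $p_i,q_i,r_i$ are all close to $o_i$. For $l\ne i$ we have $\|p_i-r_l\|=\|q_i-r_l\|=\rho$. Thus $p_i-q_i$ is orthogonal to the $N-1$ vectors $\frac12(p_i+q_i)-r_l$. These are close to the basis $(o_i-o_l)_{l\ne i}$ of $F$, so $p_i=q_i$. In the same way, $q_i=r_i$.

The $p_i$ therefore form a regular simplex of edge length $\rho$, and the nearby realization lies in the same orbit. ∎

**The schedule.** Fix $\ell\ge1$. The first epoch is a cyclic list of disjoint batches $B_t$, each made of $m$ rows. For each triangle, the list has three consecutive *marked* batches, labeled by its three vertices, followed by $\ell$ *spacer* batches. Let $\sigma$ cyclically permute the marked positions that carry the same vertex label.

The batch $B'_t$ of the second epoch is obtained from $B_t$ as follows.

1. Replace row 1 by row 1 of $B_{t+1}$.
2. If $t$ is marked by a vertex of color $c$, replace the samples of row 2 in classes $c,4,\dots,k$ by the corresponding samples of $B_{\sigma(t)}$.

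The $B'_t$ partition the data. Each $B'_t$ shares row 3 with $B_t$ and row 1 with $B_{t+1}$, so $\gamma>0$. A sample moved by rule 2 has exactly $k-2$ classes in its core. Every other sample has a full row in its core. Hence $\kappa=k-2$.

**A barrier independent of $\ell$.** Call the batches $B_t,B'_t$ with $t$ marked the *skeleton*, and let $J$ be the set of their samples. As a set system, the skeleton does not depend on $\ell$. Let $\Psi_0(H_J)$ be the sum of $\mathcal L_B-\mathcal L^*$ over the skeleton. Let $\Psi(H)$ be the same sum over both epochs. Then $\Psi\ge\Psi_0$, and $\Psi$ is a positive multiple of $\mathcal L_\pi-\mathcal L^*$.

By Lemma 1, $\Psi_0=0$ exactly when every skeleton batch is collapsed onto an ETF. Rows 1 and 3 then force all skeleton batches of a triangle to carry the same ETF. Rule 2 forces triangles with a common vertex of color $c$ to agree in classes $c,4,\dots,k$. Since the triangles are connected, the zeros of $\Psi_0$ are exactly the realizations, with their vectors copied to the samples.

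Let $\mathcal O$ be the compact orbit of zeros given by Lemma 3. Choose a small $\varepsilon>0$ such that no other zero is within distance $\varepsilon$ of $\mathcal O$. By compactness,

$$
\eta:=\min\{\Psi_0(H_J):H_J\text{ feasible},\ \operatorname{dist}(H_J,\mathcal O)=\varepsilon\}>0.
$$

Neither $\varepsilon$ nor $\eta$ depends on $\ell$. A global minimizer has $\Psi_0=0$ and collapses class 1, so it satisfies $\operatorname{dist}(H_J,\mathcal O)>\varepsilon$.

**A point below the barrier.** Fix a point of $\mathcal O$. Labeled simplex ETFs in $\mathbb R^d$ form a Stiefel manifold of $(k-1)$-frames, which is connected because $d>k-1$. Join the ETF of each triangle to that of the next by a smooth path. Place the $\ell$ spacers at equally spaced times on this path, the first at its starting point. This extends the chosen point of $\mathcal O$ to a configuration $H^0$ with unit columns.

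All first-epoch batches and all skeleton batches are optimal at $H^0$. Each of the remaining $O(\ell)$ batches is within $O(1/\ell)$ of a minimizer of a smooth function on a product of spheres. Its excess loss is therefore $O(1/\ell^2)$. For large $\ell$, we get $\Psi(H^0)=O(1/\ell)<\eta$.

The component of $\{\Psi\le\Psi(H^0)\}$ that contains $H^0$ cannot meet $\{\operatorname{dist}(H_J,\mathcal O)=\varepsilon\}$. It is thus a spurious valley. For the same reason, a minimizer of $\Psi$ over the feasible points with $\operatorname{dist}(H_J,\mathcal O)\le\varepsilon$ has distance less than $\varepsilon$. It is a non-global local minimum. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Fix a feasible $H$. Let $\Pi$ project onto the span of the $k$ vectors $\mathbb E_{i\sim\pi_c}h_i$, and let $d'=d-\operatorname{rank}\Pi\ge d-k$. Put

$$
\xi_i=(I-\Pi)h_i,\qquad x_i=\|\xi_i\|^2\in[0,1],\qquad\bar x_B=\frac1b\sum_{i\in B}x_i.
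$$

We have $x_i\le\|h_i-\mathbb E_{j\sim\pi_{y_i}}h_j\|^2$. Applying Definition 2 to each coordinate and using (4) gives

$$
\mathbb E_B\,\bar x_B\le\mathbb E_BU_B/\gamma.\tag{11}
$$

Take centered Gaussian vectors with $\mathbb E\,g_{y_i}g_{y_j}^\top=G^*_{ij}(I-\Pi)$, and set $\delta_i=(I-h_ih_i^\top)g_{y_i}$. This is orthogonal to $h_i$ when $\|h_i\|=1$. A direct computation gives

$$
\mathbb E\,\delta_i^\top\delta_j=G^*_{ij}\big(d'-x_i-x_j+G_{ij}\xi_i^\top\xi_j\big),
$$

$$
\dot G_{ij}=g_{y_i}^\top(\xi_j-G_{ij}\xi_i)+g_{y_j}^\top(\xi_i-G_{ij}\xi_j).
$$

Consequently,

$$
\big|\mathbb E\,C_{ij}+d'(G_{ij}-G^*_{ij})\big|\le\tfrac52(x_i+x_j),\qquad\mathbb E\,\dot G_{ij}^2\le8(x_i+x_j).
$$

The columns of $P$ may have large sums, so we compare $P$ with $P^*$. The variational formula for KL and the bound $e^x\le1+2x$ on $[0,1]$ give

$$
\sum_jP_{ij}x_j\le\mathrm{KL}(P_i\|P_i^*)+\log\sum_jP^*_{ij}e^{x_j}\le\mathrm{KL}(P_i\|P_i^*)+2\sum_jP^*_{ij}x_j.
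$$

Both $P^*$ and $Q$ are doubly stochastic. Hence

$$
\frac1b\sum_{ij}P_{ij}(x_i+x_j)\le3\bar x_B+K_B,\qquad\frac1b\sum_{ij}Q_{ij}(x_i+x_j)=2\bar x_B.
$$

Substituting in (2) and using Lemma 2,

$$
\mathbb E\,\Phi_B(\delta)\le-(d-k)(K_B+\beta\nu U_B)+\tfrac52\beta(5\bar x_B+K_B)+4\beta^2(3\bar x_B+K_B).
$$

Averaging over $B$ and applying (11) yields

$$
\mathbb E\,\Phi_\pi(\delta)\le-\big[d-k-4\beta(1+\beta)\big]\mathbb E_BK_B-\beta\nu\Big[d-k-\frac{13(1+\beta)}{\nu\gamma}\Big]\mathbb E_BU_B.
$$

Under (5), the right side is negative unless $H$ is a global minimizer. ∎

**Proof of Corollary 1.** (a) Let $i_0$ be the fixed sample of class $c$. The squared deviation of any one of $m$ numbers from their mean is at most $m-1$ times their variance. Therefore

$$
\operatorname{Var}_{\pi_c}f\le\mathbb E_B\frac1m\sum_{i\in B_c}\big(f(i)-f(i_0)\big)^2\le m\,\mathbb E_B\operatorname{Var}_{B_c}f.
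$$

For (b) and (c), work on the mean-zero functions on one class. Let $R_e$ be the orthogonal projector that averages over the batches of epoch $e$. The gap for this class is the least eigenvalue of the average of the $I-R_e$.

(b) By symmetry and a trace computation, $\mathbb E(I-R_e)\succeq(1-1/m)I\succeq I/2$. We use the matrix Chernoff bound [20]: for independent matrices $0\preceq X_e\preceq I$ of order $p$, with $\lambda=\lambda_{\min}(\mathbb E\sum X_e)$,

$$
\Pr\Big[\lambda_{\min}\Big(\sum X_e\Big)\le\lambda/2\Big]\le pe^{-\lambda/8}.
$$

Here $\lambda\ge M/2$, and a union bound over the classes gives the claim.

(c) Join two batches when they share a sample of the class. This gives a uniform simple $m$-regular bipartite graph. By [21], its second adjacency eigenvalue is at most $2\sqrt{m-1}+o(1)$ with probability tending to one. That eigenvalue equals $m\|R_1R_2\|_{\rm op}$. The claim follows from the inequality $\|R_1+R_2\|_{\rm op}\le1+\|R_1R_2\|_{\rm op}$ for orthogonal projectors. ∎

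## Appendix E: Proof of Theorem 3 and Proposition 1

Call the $m$ samples with source $a$ and class $c$ a *cell*.

**Global solutions.** At an optimum, Lemma 1 shows that every cell collapses and that the $k$ cell vectors of each batch sum to zero. Since $N\ge k+1$, any two cells of one class can be completed to batches by the same $k-1$ cells. Their vectors therefore agree, and $G=G^*$.

**First order.** At $H^\circ$, negative pairs in a batch have inner product $-1/d$. Each row of $P$ gives the negatives the same total mass $\nu_\circ\ge\frac12e^{-2\beta}$, spread uniformly. Thus

$$
\nabla_{h_i}\mathcal L_{\pi_0}(H^\circ)=-\frac{2\beta\nu_\circ}n\Big(1+\frac1d\Big)h_i^\circ.\tag{12}
$$

So $H^\circ$ is critical on the product of spheres. Also, near $H^\circ$, scaling a short column up to unit norm strictly lowers the loss. For (i), it therefore suffices to show that $\Phi_{\pi_0}$ is positive on tangent directions, modulo the rotations $\Omega H^\circ$ with $\Omega$ skew-symmetric.

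**Second order.** Let $\delta_i\perp h_i^\circ$ for all $i$. Write $\mathbb E$ for averages over indices, and $\mathbb E_+$, $\mathbb E_-$ for averages over positive and negative pairs in a random batch. Formula (2) becomes

$$
\frac{\Phi_{\pi_0}(\delta)}{\beta\nu_\circ}=\mathbb E_-\delta_i^\top\delta_j+\frac1d\mathbb E\|\delta_i\|^2+\frac12\mathbb E_+\|\delta_i-\delta_j\|^2+\frac\beta{2\nu_\circ}\mathbb E\operatorname{Var}_{j\sim P_i}\dot G_{ij}.\tag{13}
$$

Write $\delta_i=u_{ac}+f_i$, where $u_{ac}\perp v_a$ is the mean over the cell of $i$. The third term is at least $\mathbb E\|f_i\|^2$.

The variance under $P_i$ is at least $\nu_\circ$ times the variance over a uniform negative. By Jensen's inequality, replacing $\delta$ by its cell means can only lower the average of the latter. Expressing the variance of $k-1$ numbers through their pairwise differences, we find that (13) is at least $\mathbb E\|f_i\|^2+T(u)$, where

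$$
T(u)=\mathbb E\,u_{ac}^\top u_{a'c'}+\frac1d\mathbb E\|u_{ac}\|^2+\frac{\beta(k-2)}{4(k-1)}\,\mathbb E\Big[u_{ac}^\top(v_{a'}-v_{a''})+(u_{a'c'}-u_{a''c''})^\top v_a\Big]^2.
$$

Here $(a,a',a'')$ and $(c,c',c'')$ are independent uniform triples of distinct sources and distinct classes.

We have $\sum_av_a=0$ and $\sum_av_av_a^\top=\frac NdI$. So, for fixed $a$ and any $x\perp v_a$,

$$
\mathbb E(x^\top v_{a'})^2\ge\frac{\|x\|^2}d,\qquad\mathbb E\big(x^\top(v_{a'}-v_{a''})\big)^2\ge\frac{2\|x\|^2}d.\tag{14}
$$

Split $u_{ac}=\bar u_a+w_{ac}$ with $\sum_cw_{ac}=0$. The cross terms vanish on averaging over classes, so $T(u)=T(\bar u)+T(w)$.

*The part $w$.* Mean-zero functions on $[k]$ satisfy

$$
\mathbb E\,\phi(c)\psi(c')=-\frac1{k-1}\,\mathbb E\,\phi(c)\psi(c).
$$

So the first term of $T(w)$ is at least $-\mathbb E\|w_{ac}\|^2/(k-1)$.

For fixed sources, the bracket is a sum of three mean-zero functions, of $c$, $c'$ and $c''$ respectively. By the same identity, its mean square is at least $1-\frac2{k-1}$ times the sum of their mean squares. By (14), that sum averages to at least $\frac4d\mathbb E\|w_{ac}\|^2$. Hence

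$$
T(w)\ge\theta\,\mathbb E\|w_{ac}\|^2,\qquad\theta:=\frac1{d(k-1)}\Big[\beta\frac{(k-2)(k-3)}{k-1}-(d-k+1)\Big].
$$

Under the assumption of (i), $\theta>0$, because $(k-2)(k-3)>(k-1)(k-4)$.

*The part $\bar u$.* Since the $v_a$ form a simplex, we can write $\bar u_a=z+(S+\Omega)v_a$, with $S$ symmetric and $\Omega$ skew-symmetric. Subtracting $\Omega H^\circ$ from $\delta$, we may assume $\Omega=0$.

The first two terms of $T(\bar u)$ sum to $\frac Nd\|z\|^2$. The bracket equals $(z+2Sv_a)^\top(v_{a'}-v_{a''})$. Tangency gives $(z+2Sv_a)^\top v_a=-z^\top v_a$, so the component of $z+2Sv_a$ orthogonal to $v_a$ has mean square at least $4\,\mathbb E\|Sv_a\|^2$. By (14),

$$
T(\bar u)\ge\|z\|^2+\frac\beta d\,\mathbb E\|Sv_a\|^2.
$$

Combining the three parts, we obtain

$$
\Phi_{\pi_0}(\delta)\ge\beta\nu_\circ\min\{1,\beta/d,\theta\}\ \mathbb E\|\delta_i-\Omega h_i^\circ\|^2.\tag{15}
$$

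This proves (i).

**Instability.** Take $g_1,\dots,g_k$ as in Appendix B, and let $\delta_i=(I-v_av_a^\top)g_c$ on cell $(a,c)$. Averaging also over $g$, we have

$$
\mathbb E\|\delta_i\|^2=d-1,\qquad\mathbb E_-\delta_i^\top\delta_j=-\frac{d-2+d^{-2}}{k-1}.
$$

On positive pairs, $\delta_i=\delta_j$ and $\dot G_{ij}=0$. On negative pairs,

$$
\dot G_{ij}=g_c^\top(v_{a'}+v_a/d)+g_{c'}^\top(v_a+v_{a'}/d).
$$

These two terms have variance at most 1 and negative covariance, so $\mathbb E_-\dot G_{ij}^2\le2$. The mean of (13) is therefore at most $\beta-\frac{d-k-1}{k-1}$. This is negative under the assumption of (ii). ∎

**Proof of Proposition 1.** Below, $c_1,c_2,C_1$ are positive constants depending only on $\tau$. Take $k$ large and $d=k+\lfloor\beta k/2\rfloor$. The coefficient in (15) is then at least $c_1/k$.

Let $\pi'$ be uniform on all batches, and put $\pi=(1-\epsilon)\pi_0+\epsilon\pi'$. Both samplers include each sample with probability $b/n$. Sampling without replacement gives $\gamma(\pi')\ge1-1/m$, so $\gamma(\pi)\ge\epsilon/2$. Testing a function that is constant on cells gives $\gamma(\pi)\le\epsilon$.

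Let $i$ have source $a$. The gradient $\nabla_{h_i}\mathcal L_{\pi'}(H^\circ)$ is fixed by the orthogonal maps that permute the $v_{a'}$ with $a'\ne a$. It is therefore parallel to $v_a$. All row and column sums of $P$ and $Q$ are at most $e^{2\beta}$. So this gradient has norm at most $C_1/n$, and (2) gives $|\Phi_{\pi'}(\delta)|\le C_1\mathbb E\|\delta_i\|^2$. Since $H^\circ$ is critical and the loss is rotation invariant, subtracting $\Omega H^\circ$ from $\delta$ does not change $\Phi_{\pi'}(\delta)$.

Choose $\epsilon=c_2/k$ with $c_2$ small. Then the sign in (12) and the positivity in (15) persist for $\pi$, so $H^\circ$ is a local minimum. It is not global, by Lemma 1. Finally,

$$
d-k\ge\frac{\beta k}4\ge\frac{\beta c_2}{8\,\gamma(\pi)}.\qquad∎
$$
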